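\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\ex}{\operatorname{ex}_\epsilon}
\newcommand{\Err}{\operatorname{Err}_\epsilon}
\allowdisplaybreaks

\begin{document}

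\title[Scaling limits of nearly optimal Metropolis-Hastings processes]{The range of Langevin universality: scaling limits of nearly optimal Metropolis-Hastings processes in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a Gibbs distribution on $\R^d$ whose potential has a bounded Lipschitz gradient, and let $Q_\epsilon$ be the single-coordinate Gaussian proposal of variance $\epsilon$. Choi showed that a family of Metropolis-Hastings generators both minimizes the $L^1$ distance from $Q_\epsilon$ to the $\mu$-reversible generators and converges to the Langevin diffusion. We allow this distance to exceed its minimum by $(1+o(1))\delta_\epsilon$, and determine which strongly continuous reversible Markov semigroups on $L^2(\mu)$ then occur as limits. For $\delta_\epsilon\ll\epsilon$ only the Langevin diffusion occurs, and for $\delta_\epsilon\sim a\epsilon$ it can acquire jumps of mean rate at most $a$. For $\epsilon\ll\delta_\epsilon\ll\sqrt\epsilon$ the limits are exactly those whose Dirichlet form dominates the Langevin form. For $\delta_\epsilon\sim b\sqrt\epsilon$ they are exactly those that dominate the Langevin diffusion reflected on a rectifiable set of weighted area at most $b$. For $\delta_\epsilon\gg\sqrt\epsilon$ every such semigroup occurs. We also prove matching upper and lower bounds on the worst-case error of the Langevin approximation. In particular, a reversible accept-reject rule started from a density has the Langevin limit if it rejects $1+o(1)$ times as often as the Metropolis rule, and no fixed factor larger than one guarantees this.
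\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Metropolis-Hastings (MH) algorithm has a geometric description and an asymptotic one. Billera and Diaconis \cite{BD01} showed that it is a nearest point to the proposal, in an $L^1$ distance, among the chains that are reversible for the target. Gelfand and Mitter \cite{GM91} showed that it converges to the Langevin diffusion as the variance $\epsilon$ of a Gaussian proposal vanishes. Choi \cite{Choi19} found that both descriptions apply not only to the classical generator $M_1$, but also to the second MH generator $M_2$ and to all convex combinations of the two. Projections for other divergences are studied in \cite{DM09,CW23}, and Livingstone, Vasdekis and Zanella \cite{LVZ25} have since proved a diffusion limit for locally-balanced processes. When the balancing function is non-decreasing, these processes lie between $M_1$ and $M_2$ \cite[Lemma 2.1]{LVZ25}, so they are again exact $L^1$ minimizers.

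This paper asks whether being close to the proposal forces the Langevin limit, and how close is close enough. We keep the target, the proposal and the distance of \cite{Choi19}. The minimal distance is then of order $\sqrt\epsilon$, and we consider all reversible generators that exceed it by at most $(1+o(1))\delta_\epsilon$. Theorem \ref{thm:main} identifies the strongly continuous reversible Markov semigroups on $L^2(\mu)$ that arise as their limits. In the table, domination refers to the order of Dirichlet forms.

\begin{center}
\begin{tabular}{ll}
\toprule
Excess distance & Set of limits\\
\midrule
$\delta_\epsilon\ll\epsilon$ & Langevin only\\
$\delta_\epsilon\sim a\epsilon$ & Langevin with added jumps of mean rate at most $a$\\
$\epsilon\ll\delta_\epsilon\ll\sqrt\epsilon$ & all that dominate Langevin\\
$\delta_\epsilon\sim b\sqrt\epsilon$ & all that dominate Langevin reflected on a set of weighted area $\le b$\\
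$\delta_\epsilon\gg\sqrt\epsilon$ & all\\
\bottomrule
\end{tabular}
\end{center}

Thus, for initial laws with a density, the universality in \cite{Choi19} extends to an excess of $o(\epsilon)$ and no further. Accept-reject rules, which only remove proposed moves, tolerate the larger excess $o(\sqrt\epsilon)$. Theorem \ref{thm:rate} makes both thresholds quantitative. At excess $\delta$, the worst squared $L^2(\mu)$ error on smooth test functions is of order $\min\{1,\epsilon+\delta/\epsilon\}$ in general, and $\min\{1,\epsilon+\delta/\sqrt\epsilon\}$ for accept-reject rules. To our knowledge, the limits of approximate minimizers have not been determined before.

Several of our tools come from the calculus of variations. The link is that the Dirichlet form plus a multiple of the excess distance bounds from above a finite-difference Mumford-Shah energy, of the kind studied by Chambolle \cite{Ch95} and Gobbino \cite{Go98}. Related limits are treated in \cite{BS11} for lattices with defective bonds and in \cite{Co97} for Neumann problems. Our way of assembling many jump sets into one follows the idea of $\sigma^p$-convergence in \cite{DFT05}. The appearance of nonlocal forms in limits of diffusions is studied by Mosco \cite{Mo94}, and the last row of the table is in the spirit of the density theorem of Camar-Eddine and Seppecher \cite{CS02}.

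Section \ref{sec:prelim} computes the excess distance and introduces the limiting forms. Section \ref{sec:main} states the results, and Section \ref{sec:proof} contains their proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{The proposal and the generators $M_1$ and $M_2$}

We fix $d\ge1$ and absorb the temperature and the normalizing constant into the potential. The following assumption, which is that of \cite{GM91,Choi19}, is in force throughout.

\begin{assumption}\label{ass:U}
The target has probability density $\mu=e^{-U}$ on $\R^d$, where $U$ is $C^1$ and $\nabla U$ is bounded and Lipschitz.
\end{assumption}

Put $L=\sup|\nabla U|$, so that $\mu(x)\le e^{L|x-y|}\mu(y)$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\mu$. Let $\phi$ be the standard normal density, and for $\epsilon\in(0,1]$ write
\[
h=\sqrt\epsilon,\qquad \Delta_{i,z}f(x)=f(x+hze_i)-f(x).
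\]
The generator with \emph{weight} $\theta(i,x,z)\ge0$ is
\[
f\longmapsto\frac1d\sum_{i=1}^d\int\theta(i,x,z)\,\Delta_{i,z}f(x)\,\phi(z)\,dz .
\]
The proposal $Q_\epsilon$ has weight $1$. The MH generators $M_1=M_1^\epsilon$ and $M_2=M_2^\epsilon$ have weights
\[
s_1=\min\Big\{1,\frac{\mu(x+hze_i)}{\mu(x)}\Big\}\ge e^{-Lh|z|},\qquad
s_2=\max\Big\{1,\frac{\mu(x+hze_i)}{\mu(x)}\Big\}\le e^{Lh|z|}.
\]

\subsection{The excess distance}

A \emph{jump generator} is an operator $Rf(x)=\int(f(y)-f(x))R(x,dy)$ with $R(x,\{x\})=0$ and $\sup_xR(x,\R^d)<\infty$. Its \emph{flux} is the measure $\mu R(dx,dy)=\mu(dx)R(x,dy)$. We identify generators with the same flux, and inequalities between generators refer to their fluxes. The $\mu$-reversible generators, those with symmetric flux, form the set $\cR(\mu)$. Writing $|\cdot|$ for the total variation norm, the distance of \cite{BD01,Choi19} is $d_\mu(R,R')=|\mu R-\mu R'|$.

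\begin{definition}
The \emph{excess} of $R\in\cR(\mu)$ is $\ex(R)=d_\mu(Q_\epsilon,R)-d_\mu(Q_\epsilon,\cR(\mu))$. We call $R\in\cR(\mu)$ an \emph{accept-reject rule} if $R\le Q_\epsilon$.
\end{definition}

An accept-reject rule satisfies $R\le M_1$ by symmetry of its flux, and $d_\mu(Q_\epsilon,R)$ is its mean rejection probability. With $|\cdot|_1$ the $\ell^1$ norm on $\R^d$, set
\[
\kappa=\frac1d\sqrt{\frac2\pi},\qquad m=\frac\kappa2\int|\nabla\mu(x)|_1\,dx\in(0,\infty).
\]
The next statement records the remainder in the argument of \cite{BD01,Choi19}.

\begin{proposition}\label{prop:excess}
For $R\in\cR(\mu)$ we have $\ex(R)=D_-(R)+D_+(R)$, where
\[
D_-(R)=|(\mu M_1-\mu R)_+|,\qquad D_+(R)=|(\mu R-\mu M_2)_+|.
\]
In particular, $R$ is a minimizer if and only if $M_1\le R\le M_2$. Moreover $d_\mu(Q_\epsilon,\cR(\mu))\sim m\sqrt\epsilon$ as $\epsilon\to0$.
\end{proposition}

\begin{proof}
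Let $q$, $q^*$ and $r$ be the densities of $\mu Q_\epsilon$, of its transpose and of $\mu R$, with respect to a symmetric dominating measure. The fluxes of $M_1$ and $M_2$ have densities $q\wedge q^*$ and $q\vee q^*$. Since $r$ is symmetric,
\[
d_\mu(Q_\epsilon,R)=\int\frac{|q-r|+|q^*-r|}2=\int\Big(\frac{|q-q^*|}2+(q\wedge q^*-r)_++(r-q\vee q^*)_+\Big).
\]
The minimum is therefore $\frac1{2d}\sum_i\iint|\Delta_{i,z}\mu(x)|\phi(z)\,dx\,dz$. This is asymptotic to $mh$ because $\mu\in W^{1,1}(\R^d)$.
\end{proof}

\subsection{Dirichlet forms and cracks}

Let $\fD$ be the set of densely defined Dirichlet forms $\cE$ on $L^2(\mu)$ with $\cE(1)=0$. We view them as quadratic forms equal to $+\infty$ off their domains. They correspond to the strongly continuous $\mu$-reversible Markov semigroups \cite{FOT}. For a symmetric measure $J$ off the diagonal, let
\[
\cB_J(f)=\frac12\int(f(y)-f(x))^2J(dx,dy).
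\]
The rescaled semigroup $e^{tR/\epsilon}$ has the form $\cE^\epsilon_R=\epsilon^{-1}\cB_{\mu R}$.

We write $\cE_n\to\cE$ in $\fD$ when the semigroups, or equivalently the resolvents, converge strongly. This convergence is metrizable, and it amounts to convergence of the finite-dimensional distributions of the stationary processes. By Mosco's theorem \cite{Mo94}, it is equivalent to the following two conditions.
\begin{enumerate}[label=(M\arabic*)]
\item If $f_n\to f$ weakly in $L^2(\mu)$, then $\liminf\cE_n(f_n)\ge\cE(f)$.
\item For every $f$ there are $f_n\to f$ strongly with $\limsup\cE_n(f_n)\le\cE(f)$.
\end{enumerate}
We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item It suffices to check (M1) for uniformly bounded sequences and (M2) on a core. Indeed, the usual proof applies (M1) only to the resolvents of a fixed function, which can be taken bounded.
\item Adding a fixed bounded form preserves convergence. If $\cE_n$ increases pointwise to $\cE\in\fD$, then $\cE_n\to\cE$.
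\item Every $\cE\in\fD$ is an increasing limit of forms $\cB_{\mu B}$ with $B\in\cR(\mu)$. One takes $B=(T_t-I)/t$ with $t\downarrow0$, where $T_t$ is the semigroup of $\cE$.
\end{enumerate}

\begin{definition}
A \emph{crack} is a countably $\mathcal H^{d-1}$-rectifiable Borel set $K\subset\R^d$, with unit normal $\nu_K$, whose weighted area
\[
\cA(K)=\kappa\int_K|\nu_K|_1\,\mu\,d\mathcal H^{d-1}
\]
is finite.
\end{definition}

By a \emph{line} we always mean a line parallel to a coordinate axis. The area formula gives
\begin{equation}\label{eq:area}
\cA(K)=\kappa\sum_{i=1}^d\int_{e_i^\perp}\ \sum_{x\in K\cap(y+\R e_i)}\mu(x)\,dy,
\end{equation}
so a crack meets almost every line in a locally finite set. Suppose that the restriction of $f\in L^2(\mu)$ to almost every line $\ell$ lies in $H^1_{\rm loc}(\ell\setminus K)$. Denoting its derivatives along the lines, off $K$, by $\partial_if$, we set
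\[
\cE_K(f)=\frac1{2d}\sum_{i=1}^d\int(\partial_if)^2\,d\mu .
\]
For all other $f$ we set $\cE_K(f)=+\infty$. Then $\cE_K\in\fD$. It is closed because an $L^2(\mu)$-convergent sequence has a subsequence that converges in $L^2_{\rm loc}$ of almost every line, and it is Markovian by the chain rule. We call the associated process the Langevin diffusion reflected on $K$.

The form $\cE_0:=\cE_\emptyset$ has domain $H^1(\mu)$ and core $C_c^\infty$. It is the form of the Langevin diffusion of \cite{Choi19},
\begin{equation}\label{eq:sde}
dX(t)=-\frac{\nabla U(X(t))}{2d}\,dt+\frac1{\sqrt d}\,dW(t).
\end{equation}
We write $P_t$ for its semigroup and $G=\frac1{2d}\sum_iG_i$ for its generator, where $G_i=\partial_i^2-\partial_iU\,\partial_i$.

\section{Main results: scaling limits of approximate minimizers}\label{sec:main}

Given positive numbers $\delta=(\delta_\epsilon)_{0<\epsilon\le1}$, let $\fL(\delta)$ be the set of $\cE\in\fD$ for which there exist $R_\epsilon\in\cR(\mu)$ with
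\[
\ex(R_\epsilon)\le(1+o(1))\delta_\epsilon\qquad\text{and}\qquad\cE^\epsilon_{R_\epsilon}\to\cE\qquad\text{as }\epsilon\to0.
\]

\begin{theorem}[Classification of the limits]\label{thm:main}
Under Assumption \ref{ass:U}, suppose that $\delta_\epsilon/\epsilon\to a\in[0,\infty]$ and $\delta_\epsilon/\sqrt\epsilon\to b\in[0,\infty]$. Let $\cE\in\fD$.
\begin{enumerate}[label=(\roman*)]
\item If $a<\infty$, then $\cE\in\fL(\delta)$ if and only if $C_c^\infty$ is a core of $\cE$ and $\cE=\cE_0+\cB_J$ on $C_c^\infty$, for a symmetric measure $J$ with $|J|\le a$.
\item If $a=\infty$ and $b<\infty$, then $\cE\in\fL(\delta)$ if and only if $\cE\ge\cE_K$ for some crack $K$ with $\cA(K)\le b$.
\item If $b=\infty$, then $\fL(\delta)=\fD$.
\end{enumerate}
In particular, $\fL(\delta)=\{\cE_0\}$ if and only if $a=0$.
\end{theorem}

\begin{rk}
Consider the Langevin diffusion run at speed $c$, whose form is $c\,\cE_0$. Every $c>1$ can be reached with $d_\mu(Q_\epsilon,R_\epsilon)/d_\mu(Q_\epsilon,\cR(\mu))\to1$, by (ii) with $\delta_\epsilon=\epsilon^{3/4}$. No $c<1$ can be reached while this ratio stays bounded, since $\cE_K=\cE_0$ on $C_c^\infty$ for every crack. If the ratio is allowed to diverge, however slowly, every element of $\fD$ can be reached.
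\end{rk}

Our second theorem measures the error of the Langevin approximation at a fixed step size. Let
\[
\Err(R)=\sup\big\{\|e^{tR/\epsilon}f-P_tf\|_2^2:\ 0\le t\le1,\ \|f\|_{W^{2,\infty}}\le1\big\}.
\]

\begin{theorem}[Sharp stability]\label{thm:rate}
Under Assumption \ref{ass:U}, for all $\epsilon\in(0,1]$ and $R\in\cR(\mu)$,
\begin{equation}\label{eq:stab}
\Err(R)\le C\Big(\epsilon+\frac{D_-(R)}{\sqrt\epsilon}+\frac1\epsilon\int\big(|x-y|^2\wedge1\big)\,d(\mu R-\mu M_2)_+\Big).
\end{equation}
Furthermore, for all $\epsilon\le\epsilon_0$ and $\delta\ge0$, with suprema over $R\in\cR(\mu)$,
\begin{equation}\label{eq:sharp}
\sup_{\ex(R)\le\delta}\Err(R)\asymp\min\Big\{1,\epsilon+\frac\delta\epsilon\Big\},\qquad
\sup_{\substack{\ex(R)\le\delta\\R\le Q_\epsilon}}\Err(R)\asymp\min\Big\{1,\epsilon+\frac\delta{\sqrt\epsilon}\Big\}.
\end{equation}
Here $C$, $\epsilon_0>0$ and the implied constants depend only on $U$ and $d$.
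\end{theorem}

The lower bounds in \eqref{eq:sharp} hold for every potential satisfying Assumption \ref{ass:U}. Below the two thresholds, convergence also holds on path space.

\begin{corollary}\label{cor:path}
Under Assumption \ref{ass:U}, let $R_\epsilon\in\cR(\mu)$ satisfy $D_-(R_\epsilon)=o(\sqrt\epsilon)$ and $D_+(R_\epsilon)=o(\epsilon)$. Start the process $X^\epsilon$ generated by $R_\epsilon$ and the diffusion \eqref{eq:sde} from the same fixed absolutely continuous law. Then $X^\epsilon(\cdot/\epsilon)$ converges weakly to $X$ in the Skorohod topology.
\end{corollary}

For accept-reject rules, the results can be stated in terms of rejection probabilities alone.

\begin{corollary}\label{cor:reject}
Under Assumption \ref{ass:U}, let $R_\epsilon$ be accept-reject rules, and let $\rho_\epsilon\ge1$ be the mean rejection probability of $R_\epsilon$ divided by that of $M_1$.
\begin{enumerate}[label=(\alph*)]
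\item If $\rho_\epsilon\to1$, the conclusion of Corollary \ref{cor:path} holds.
\item If $\limsup\rho_\epsilon\le\rho<\infty$, every sequence $\epsilon\to0$ has a subsequence along which $\cE^\epsilon_{R_\epsilon}$ converges in $\fD$. The limit satisfies $\cE_K\le\cE\le\cE_0$ for a crack with $\cA(K)\le(\rho-1)m$. For every such crack, $\cE_K$ is the limit of some rules with $\limsup\rho_\epsilon\le\rho$.
\item For every $\rho>1$, some rules with $\limsup\rho_\epsilon\le\rho$ have a limit that is not ergodic. For $\rho=1+1/d$, the limit can have an invariant half-space of measure $1/2$.
\end{enumerate}
\end{corollary}

\begin{rk}
We do not determine which forms strictly between $\cE_K$ and $\cE_0$ are limits of accept-reject rules. Also, unlike \cite{Choi19}, Corollary \ref{cor:path} excludes singular initial laws. Some such restriction is needed, since $d_\mu$ does not see the jump rates on a null set.
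\end{rk}

\section{Proofs of main results}\label{sec:proof}

The letters $C$ and $c$ denote positive constants that do not depend on $\epsilon$ or $R$. We write $\E$ for the average over independent $i$, $x$ and $z$, where $i$ is uniform on $\{1,\dots,d\}$, $x\sim\mu$ and $z\sim\phi$. Inside this average we abbreviate $\Delta_{i,z}f(x)$ to $\Delta f$.

For $R\in\cR(\mu)$, let $\theta\in[0,s_2]$ be the weight of $R\wedge M_2$, and put
\[
\sigma=(s_1-\theta)_+\in[0,1],\qquad J_R=\epsilon^{-1}(\mu R-\mu M_2)_+ .
\]
Then
\begin{equation}\label{eq:split}
D_-(R)=\E\sigma,\qquad D_+(R)=\epsilon|J_R|,\qquad
\cE_R^\epsilon(f)=\frac1{2h^2}\E[\theta(\Delta f)^2]+\cB_{J_R}(f).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We rely on three lemmas, which are proved at the end of this subsection. The first controls all increments of a function, including those along moves that $R$ has removed.

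\begin{lemma}\label{lem:chain}
Let $R\in\cR(\mu)$ and $|w|\le2$. There are nonnegative functions $g_{i,z}(x)$ and $k_{i,z}(x)$, measurable in $(x,z)$, such that $|\Delta_{i,z}w|\le g_{i,z}+k_{i,z}$ and, for every $z\in\R$,
\[
\|g_{i,z}\|_2\le C(1+|z|)e^{Lh|z|}\,h\,\cE_R^\epsilon(w)^{1/2},\qquad
\|k_{i,z}\|_1\le C(1+|z|)e^{Lh|z|}\,D_-(R).
\]
Consequently, if $\epsilon_n\to0$ and $D_-(R_n)=O(\sqrt{\epsilon_n})$, then every uniformly bounded sequence $f_n$ with $\sup_n\cE^{\epsilon_n}_{R_n}(f_n)<\infty$ is relatively compact in $L^2(\mu)$.
\end{lemma}

The second lemma is the lower bound on the excess. We write $S_f$ for the set of points at which $f$ has no approximate limit.

\begin{lemma}\label{lem:lower}
Suppose that $\epsilon_n\to0$ and $\limsup D_-(R_n)/\sqrt{\epsilon_n}\le b<\infty$. Let $f_n$ be uniformly bounded and converge weakly to $f$, with $E:=\liminf\cE^{\epsilon_n}_{R_n}(f_n)<\infty$. Then $S_f$ is a crack, $\cA(S_f)\le b$ and $\cE_{S_f}(f)\le E$.
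\end{lemma}

The third lemma gives the matching construction.

\begin{lemma}\label{lem:crack}
For a crack $K$, let $M^K$ be the accept-reject rule obtained from $M_1$ by also rejecting every move whose segment meets $K$. Then
\[
\ex(M^K)\le(1+Ch)\,h\,\cA(K)\qquad\text{and}\qquad\cE^\epsilon_{M^K}\to\cE_K .
\]
In addition, $\cE^\epsilon_{M_2}\le(1+Ch)\cE_0$.
\end{lemma}

We now prove the theorem in five steps.

\medskip\noindent\emph{Step 1: necessity in (ii).} We assume only that $\cE^{\epsilon_n}_{R_n}\to\cE$ along a sequence $\epsilon_n\to0$ with $\limsup D_-(R_n)/\sqrt{\epsilon_n}\le b<\infty$. Let $V$ be the vector space of bounded functions in the domain of $\cE$. For $f\in V$, take the sequence given by (M2) and truncate it at $\pm\|f\|_\infty$. Lemma \ref{lem:lower} gives
\[
\cA(S_f)\le b,\qquad\cE_{S_f}(f)\le\cE(f).
\]
We must find one crack that serves for all $f$. Let $b'=\sup_{f\in V}\cA(S_f)\le b$.

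For $f,g\in V$, the sets $(S_f\cup S_g)\setminus S_{f+tg}$, $t\in\R$, are pairwise disjoint. Indeed, where $f+tg$ and $f+t'g$ have approximate limits with $t\ne t'$, so do $f$ and $g$. Since $\cA$ is a finite measure on $S_f\cup S_g$, one of these sets has area zero. By induction, every finite union of sets $S_f$ lies, up to area zero, in a single such set. Hence every countable union of them has area at most $b'$.

Choose $f_j\in V$ with $\cA(S_{f_j})\to b'$ and put $K=\bigcup_jS_{f_j}$. For $f\in V$ we have $\cA(K\cup S_f)\le b'=\cA(K)$, so by \eqref{eq:area} the set $S_f\setminus K$ misses almost every line. Therefore $\cE_K(f)=\cE_{S_f}(f)\le\cE(f)$. The inequality extends to unbounded $f$ by truncation and lower semicontinuity of $\cE_K$.

\medskip\noindent\emph{Step 2: sufficiency in (ii).} For any $\delta$, the set $\fL(\delta)$ is closed in $\fD$, by metrizability and a diagonal argument. Suppose that $a=\infty$, and let $K$ be a crack with $\cA(K)\le b$. For a fixed $B\in\cR(\mu)$, the generator $M^K+\epsilon B$ has excess at most
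\[
(1+Ch)h\cA(K)+\epsilon|\mu B|\le(1+o(1))\delta_\epsilon .
\]
By Lemma \ref{lem:crack} and (F2), $\cE_K+\cB_{\mu B}\in\fL(\delta)$.

Now let $\cE\ge\cE_K$ and $0<\eta<1$. On the domain of $\cE$ define $\mathcal N=\cE-(1-\eta)\cE_K$. This form is closed, since $\eta\cE\le\mathcal N\le\cE$. To see that it is Markovian, write $f=g+r$ with $g=(0\vee f)\wedge1$. The function $g-r$ is a normal contraction of $f$, so $\cE(g-r)\le\cE(g+r)$, that is, $\cE(g,r)\ge0$. The chain rule gives $\cE_K(g,r)=0$. Hence
\[
\mathcal N(f)=\mathcal N(g)+\mathcal N(r)+2\cE(g,r)\ge\mathcal N(g),
\]
and $\mathcal N\in\fD$. By (F3) and (F2), $\fL(\delta)$ contains $\cE_K+\mathcal N=\cE+\eta\cE_K$. This form lies between $\cE$ and $(1+\eta)\cE$, so it converges to $\cE$ as $\eta\to0$. Thus $\cE\in\fL(\delta)$.

\medskip\noindent\emph{Step 3: proof of (iii).} Let $K_n$ be the union of the boundaries of the dyadic cubes of side $2^{-n}$. It is a crack, because the weighted area of each boundary is at most $C2^n$ times the measure of its cube. The first paragraph of Step 2 applies with $b=\infty$, and gives $\cE_{K_n}+\cB_{\mu B}\in\fL(\delta)$ for every $B\in\cR(\mu)$. A dyadic step function has zero $\cE_{K_n}$-energy for large $n$, so $\cE_{K_n}\to0$ by (F1). Hence $\cB_{\mu B}\in\fL(\delta)$, and (F3) gives $\fL(\delta)=\fD$.

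\medskip\noindent\emph{Step 4: necessity in (i).} Work along a sequence $\epsilon_n\to0$ and write $J_n=J_{R_{\epsilon_n}}$, so that $\limsup|J_n|\le a$. Step 1 with $b=0$ gives $\cE\ge\cE_0$. By (M1), \eqref{eq:split} and the last claim of Lemma \ref{lem:crack}, every bounded $f\in H^1(\mu)$ satisfies
\begin{equation}\label{eq:pinch}
0\le\cE(f)-\cE_0(f)\le\liminf_n\cB_{J_n}(f)\le2a\|f\|_\infty^2 .
\end{equation}
Such an $f$ is the $H^1(\mu)$-limit of a uniformly bounded sequence in $C_c^\infty$. By \eqref{eq:pinch} this sequence has bounded $\cE$-energy, so suitable convex combinations of it converge to $f$ in the form norm of $\cE$. Bounded functions are dense in the domain of a Dirichlet form, so $C_c^\infty$ is a core.

The Beurling-Deny formula \cite[Theorem 3.2.3]{FOT} now gives, for $f\in C_c^\infty$,
\[
\cE(f)=\sum_{i,j}\int\partial_if\,\partial_jf\,d\nu_{ij}+\cB_J(f).
\]
Here $\nu_{ij}=\nu_{ji}$ are Radon measures, and $|x-y|^2$ is $J$-integrable on bounded sets. There is no killing term because $\cE(1)=0$.

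Let $g\in C_c^\infty$ and $\xi\in\R^d$. Apply \eqref{eq:pinch} to $g(x)\cos(t\xi\cdot x)$ and $g(x)\sin(t\xi\cdot x)$, and add. The two terms $\cB_J$ sum to
\begin{equation}\label{eq:osc}
\int\Big(\frac{g(x)^2+g(y)^2}2-g(x)g(y)\cos\big(t\xi\cdot(x-y)\big)\Big)J(dx,dy),
\end{equation}
which is $o(t^2)$ as $t\to\infty$, by dominated convergence. Dividing by $t^2$ gives
\[
\sum_{i,j}\xi_i\xi_j\int g^2\,d\nu_{ij}=\frac{|\xi|^2}{2d}\int g^2\,d\mu .
\]
Hence $\cE=\cE_0+\cB_J$ on $C_c^\infty$.

By \eqref{eq:pinch}, the integral \eqref{eq:osc} is therefore at most the lower limit of the same integral against $J_n$. Take $0\le g\le1$ and average over a standard Gaussian vector $\xi$. The cosine becomes $e^{-t^2|x-y|^2/2}$, so the averaged integrand lies in $[0,1]$. By Fatou's lemma its $J$-integral is at most $a$. Letting $t\to\infty$ and $g\uparrow1$ gives $|J|\le a$.

\medskip\noindent\emph{Step 5: sufficiency in (i).} Let $\cE$ and $J$ be as in (i), and let $\psi_n$ be a smooth even probability density supported in $\{|v|\le1/n\}$. Restrict $J$ to $\{|x|,|y|\le n\}$, translate it by $(v,v)$, and average over $v\sim\psi_n$. The resulting symmetric measure has mass at most $a$, and its marginal has a bounded density with compact support. It is thus the flux of some $B_n\in\cR(\mu)$. The generator $M_1+\epsilon B_n$ has excess at most $a\epsilon$, so $\cE_0+\cB_{\mu B_n}\in\fL(\delta)$ by Lemma \ref{lem:crack} with $K=\emptyset$. It remains to prove that these forms converge to $\cE$.

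Condition (M2) holds on the core $C_c^\infty$ with constant sequences. For (M1), let $f_n\in H^1(\mu)$ be uniformly bounded and converge weakly to $f$. Then $\tilde f_n=\psi_n*f_n$ also converges weakly to $f$, and
\[
\cE(\tilde f_n)\le\cE_0(\tilde f_n)+\cB_J(\tilde f_n)\le e^{L/n}\cE_0(f_n)+\cB_{\mu B_n}(f_n)+o(1).
\]
The first inequality follows by multiplying $\tilde f_n$ by cutoffs and using lower semicontinuity. The second is Jensen's inequality, the term $o(1)$ accounting for the discarded part of $J$. Weak lower semicontinuity of $\cE$ gives (M1), and (F1) gives the convergence.

Finally, (i) gives $\fL(\delta)=\{\cE_0\}$ when $a=0$. When $a>0$, the set $\fL(\delta)$ also contains $\cE_0+(a\wedge1)\cB_{\mu\otimes\mu}\ne\cE_0$. \qed

\subsubsection{Proof of Lemma \ref{lem:chain}}

Fix $i$. For steps $|v|\le2$ we have $e^{-2L}\le s_1\le\theta+\sigma$. Therefore
\[
|\Delta_{i,v}w|\le g^0_v+k^0_v,\qquad g^0_v=e^{2L}\theta(i,\cdot,v)|\Delta_{i,v}w|,\qquad k^0_v=4e^{2L}\sigma(i,\cdot,v).
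\]
On this range $\theta\le e^{2L}$ and $\phi\ge\phi(2)$. By \eqref{eq:split} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:short}
\int_{-2}^2\|g_v^0\|_2\,dv\le Ch\,\cE^\epsilon_R(w)^{1/2},\qquad\int_{-2}^2\|k_v^0\|_1\,dv\le CD_-(R).
\end{equation}

Given $z$, let $N=1+\lfloor|z|\rfloor$. For $v\in[0,1]$, go from $x$ to $x+hze_i$ in $2N$ steps, which are alternately $hve_i$ and $h(z/N-v)e_i$. Both $v$ and $z/N-v$ lie in $[-2,2]$, so the increment of $w$ on each step is bounded by a translate of $g^0+k^0$. Define $g_{i,z}$ and $k_{i,z}$ by summing the respective terms and averaging over $v\in[0,1]$. Each translation has length at most $h(|z|+1)$, and hence has norm at most $e^{Lh(|z|+1)}$ on $L^1(\mu)$ and on $L^2(\mu)$. The stated bounds follow from Minkowski's inequality and \eqref{eq:short}.

For the last claim, take $z=t/\sqrt{\epsilon_n}$ with $|t|\le1$. Then
\[
\|f_n(\cdot+te_i)-f_n\|_1\le C(\sqrt{\epsilon_n}+|t|),
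\]
with $C$ independent of $n$ and $t$. The Kolmogorov-Riesz criterion gives relative compactness in $L^1_{\rm loc}$, and the uniform bound upgrades this to $L^2(\mu)$. \qed

\subsubsection{Proof of Lemma \ref{lem:lower}}

We need a weighted version of the one-dimensional lower bound of \cite{Ch95,Go98}, and we include its proof.

\begin{lemma}\label{lem:1d}
Let $I$ be an open interval, $p$ a positive continuous function on $I$, and $\gamma>0$. Suppose that $u_n\to u$ in $L^1_{\rm loc}(I)$ and $0<r_n\to0$, and let
\[
F_n=\int_{I\cap(I-r_n)}\min\Big\{\frac{(u_n(t+r_n)-u_n(t))^2}{r_n^2},\frac\gamma{r_n}\Big\}\min\{p(t),p(t+r_n)\}\,dt .
\]
If $\liminf F_n<\infty$, then $u$ is piecewise $H^1$ on compact subintervals of $I$, and
\[
\int_I(u')^2p\,dt+\gamma\sum_{t\in S_u}p(t)\le\liminf F_n .
\]
\end{lemma}

\begin{proof}
Pass to a subsequence realizing the lower limit, and fix a compact interval $I'\subset I$. For $\tau\in[0,1)$, consider the grid $t_j=r_n(\tau+j)$. Let $F_n(\tau)$ be the Riemann sum of $F_n$ on this grid, and let $u_{n,\tau}=u_n(t_j)$ on $[t_j,t_{j+1})$. Then $\int_0^1F_n(\tau)\,d\tau=F_n$, and
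\[
\int_0^1\|u_{n,\tau}-u\|_{L^1(I')}\,d\tau=\int_0^1\|u_n(\cdot-\tau r_n)-u\|_{L^1(I')}\,d\tau\le\eta_n^2
\]
for some positive $\eta_n\to0$. Choose $\tau_n$ at which $F_n(\tau)+\eta_n^{-1}\|u_{n,\tau}-u\|_{L^1(I')}$ is at most its mean. Then $F_n(\tau_n)\le F_n+\eta_n$ and $u_{n,\tau_n}\to u$ in $L^1(I')$.

Define $v_n$ by affine interpolation on the cells where $(u_n(t_{j+1})-u_n(t_j))^2\le\gamma r_n$, and by $v_n=u_{n,\tau_n}$ on the other cells. Then $|v_n-u_{n,\tau_n}|\le\sqrt{\gamma r_n}$, and
\[
\int_{I'}(v_n')^2p\,dt+\gamma\sum_{t\in S_{v_n}\cap I'}p(t)\le(1+o(1))F_n(\tau_n).
\]
The number of jumps of $v_n$ in $I'$ is bounded, so along a subsequence they converge to a finite set. In the interior of $I'$ and away from this set, $v_n\to u$ weakly in $H^1_{\rm loc}$. Lower semicontinuity gives the assertion on the interior of $I'$, and we let $I'$ increase to $I$.
\end{proof}

We return to Lemma \ref{lem:lower}. By Lemma \ref{lem:chain} we can pass to a subsequence along which the energies tend to $E$ and $f_n\to f$ in $L^2_{\rm loc}$ of almost every line. Fix $\lambda>0$ and write $h=\sqrt{\epsilon_n}$. Since $\theta+\sigma\ge s_1$, \eqref{eq:split} gives
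\[
\cE^{\epsilon_n}_{R_n}(f_n)+\frac\lambda hD_-(R_n)\ \ge\ \E\Big[s_1\min\Big\{\frac{(\Delta f_n)^2}{2h^2},\frac\lambda h\Big\}\Big].
\]
For a fixed line and a fixed $z\neq0$, the integral on the right is $z^2/2$ times the quantity $F_n$ of Lemma \ref{lem:1d}, with $p=\mu$, $r_n=h|z|$ and $\gamma=2\lambda/|z|$. By Fatou's lemma, $f$ is locally piecewise $H^1$ on almost every line. As $\E z^2=1$ and $\E|z|=\kappa d$, we also obtain
\begin{equation}\label{eq:MS}
\frac1{2d}\sum_i\int(\partial_if)^2d\mu+\lambda\kappa\sum_i\int_{e_i^\perp}\sum_{x\in\Sigma_{i,y}}\mu(x)\,dy\ \le\ E+\lambda b,
\end{equation}
where $\Sigma_{i,y}$ is the set of jumps of $f$ along $y+\R e_i$.

Since $f$ is bounded, \eqref{eq:MS} shows that the variation of its slices is locally integrable in $y$. By the slicing theory of $BV$ functions \cite[Theorems 3.78, 3.103 and 3.108]{AFP}, it follows that $f\in BV_{\rm loc}$, that $S_f$ is countably $\mathcal H^{d-1}$-rectifiable, and that $\Sigma_{i,y}=S_f\cap(y+\R e_i)$ for almost every $y$. In view of \eqref{eq:area}, inequality \eqref{eq:MS} reads
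\[
\cE_{S_f}(f)+\lambda\cA(S_f)\le E+\lambda b .
\]
The two claimed bounds follow by letting $\lambda\to0$ and $\lambda\to\infty$. \qed

\subsubsection{Proof of Lemma \ref{lem:crack}}

After discarding an $\mathcal H^{d-1}$-null set, which misses almost every line, we may take $K$ to be $\sigma$-compact. The set of additionally rejected moves is then Borel and symmetric.

Fix $z$, a line in direction $e_i$, and a point $x_0\in K$ on that line. The points $x$ for which $[x,x+hze_i]$ contains $x_0$ form an interval of length $h|z|$, on which $\mu\le e^{Lh|z|}\mu(x_0)$. Summing over $x_0$ and using \eqref{eq:area},
\[
\ex(M^K)=D_-(M^K)\le h\,\frac{\E[|z|e^{Lh|z|}]}{\E|z|}\,\cA(K)\le(1+Ch)h\cA(K).
\]

Let $\cE_K(f)<\infty$. For almost every segment that misses $K$, the Cauchy-Schwarz inequality gives
\[
\mu(x)\,s_2\,(\Delta_{i,z}f(x))^2\le h^2z^2e^{Lh|z|}\int_0^1\big(\mu\,(\partial_if)^2\big)(x+thze_i)\,dt .
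\]
Integrating and using $s_1\le s_2$, we get $\cE^\epsilon_{M^K}\le(1+Ch)\cE_K$, which implies (M2). With $K=\emptyset$ the same inequality gives the bound on $\cE^\epsilon_{M_2}$.

For (M1), consider a uniformly bounded, weakly convergent sequence with bounded energies. By Lemma \ref{lem:chain} we may assume that it converges in $L^2_{\rm loc}$ of almost every line $\ell$. On each component of $\ell\setminus K$, the rule $M^K$ agrees with $M_1$. Apply Lemma \ref{lem:1d} on that component and let $\gamma\to\infty$, which excludes jumps there. Summing over components and applying Fatou's lemma in $\ell$ and $z$ gives (M1). We conclude by (F1). \qed

\subsection{Proof of Theorem \ref{thm:rate}}

\subsubsection{The upper bounds}

Fix $f$ with $\|f\|_{W^{2,\infty}}\le1$, and put $u=P_tf$ and $w=e^{tR/\epsilon}f-u$. Then $|w|\le2$. We also have the standard bound $\|u\|_{W^{2,\infty}}\le C$ for $t\le1$. Indeed, $u\mapsto\nabla U\cdot\nabla u$ is bounded from $W^{2,\infty}$ to $W^{1,\infty}$, and the heat semigroup maps $W^{1,\infty}$ to $W^{2,\infty}$ with norm $O(t^{-1/2})$. The Duhamel series for $P_tf$ therefore converges in $W^{2,\infty}$. Differentiating in $t$,
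\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\|w\|_2^2=-\cE_R^\epsilon(w)-\cE^\epsilon_R(u,w)-\langle Gu,w\rangle .
\end{equation}

We first express the last term through increments of $w$. The function $\bar w_i(x)=\int w(x+hze_i)\phi(z)\,dz$ satisfies $\partial_i\bar w_i=h^{-1}\int z\,\Delta_{i,z}w\,\phi(z)\,dz$. Integration by parts gives
\[
-\langle G_iu,w\rangle=\langle\partial_iu,\partial_i\bar w_i\rangle+\langle G_iu,\bar w_i-w\rangle .
\]
Hence $-\langle Gu,w\rangle=\frac1{2h^2}\E[F\,\Delta w]$, where $F=hz\,\partial_iu+h^2G_iu$. Let $\bar\theta=\theta+\sigma$, which lies in $[s_1,s_2]$. By \eqref{eq:split}, the last two terms of \eqref{eq:energy} sum to
\begin{equation}\label{eq:three}
\frac1{2h^2}\E\Big[\theta\Big(\frac F{\bar\theta}-\Delta u\Big)\Delta w\Big]+\frac1{2h^2}\E\Big[\sigma\frac F{\bar\theta}\,\Delta w\Big]-\cB_{J_R}(u,w).
\end{equation}

Put $\omega(z)=(1+|z|)e^{L|z|}$ and $Y=\cE^\epsilon_R(w)^{1/2}$. Since $|\log\bar\theta|\le Lh|z|$, Taylor's formula gives
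\[
|F/\bar\theta|\le Ch\,\omega,\qquad|F/\bar\theta-\Delta u|\le Ch^2\omega^2 .
\]
By the Cauchy-Schwarz inequality, the first term of \eqref{eq:three} is at most $ChY$. By Lemma \ref{lem:chain} and $0\le\sigma\le1$, the second is at most
\[
\frac Ch\sum_i\int\omega(z)^2\Big(\|\sigma(i,\cdot,z)\|_2\,hY+D_-(R)\Big)\phi(z)\,dz\le CD_-(R)^{1/2}Y+\frac{CD_-(R)}h .
\]
The third is at most $\cB_{J_R}(u)^{1/2}Y$, and $\cB_{J_R}(u)\le C\int(|x-y|^2\wedge1)\,dJ_R$. Young's inequality absorbs the factors $Y$ into the term $-Y^2$ of \eqref{eq:energy}, and leaves
\[
\frac d{dt}\|w\|_2^2\le C\Big(h^2+\frac{D_-(R)}h+\int(|x-y|^2\wedge1)\,dJ_R\Big).
\]
As $w=0$ at $t=0$, this proves \eqref{eq:stab}. The upper bounds in \eqref{eq:sharp} follow from Proposition \ref{prop:excess}, because $\Err\le4$ and $D_+=0$ for accept-reject rules.

\subsubsection{The lower bound of order $\epsilon$}

We show that $\Err(M_1)\ge c\epsilon$ for small $\epsilon$. Since $U$ is not constant, we can fix $f\in C_c^\infty$ with $\|f\|_{W^{2,\infty}}\le1$ and
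\[
I_f:=\sum_i\int|\partial_iU|(\partial_if)^2d\mu>0 .
\]
Let $r=\epsilon^{-1}M_1f-Gf$. We have $s_1=1-h(z\,\partial_iU)_++O(h^2z^2)$ and $\int z(z\,\partial_iU)_+\phi(z)\,dz=\partial_iU/2$, so Taylor's formula gives $\|r\|_\infty\le Ch$. Next, expand around the midpoint $x$ of a move with endpoints $x_\pm=x\pm hze_i/2$:
\begin{align*}
(f(x_+)-f(x_-))^2&=h^2z^2(\partial_if(x))^2+O(h^4z^4),\\
\mu(x_+)\wedge\mu(x_-)&=\mu(x)\big(1-\tfrac h2|z\,\partial_iU(x)|+O(h^2z^2e^{L|z|})\big).
\end{align*}
This yields
\[
\langle r,f\rangle=\cE_0(f)-\cE^\epsilon_{M_1}(f)=\frac{\E|z|^3}{4d}\,I_f\,h+O(h^2).
\]
Let $w_t=e^{tM_1/\epsilon}f-P_tf$. Using $\|P_tf-f\|_2\le Ct$, we obtain for small $\epsilon$
\[
\frac d{dt}\langle w_t,f\rangle=\langle w_t,\epsilon^{-1}M_1f\rangle+\langle P_tf,r\rangle\ge-C\Err(M_1)^{1/2}+ch-Cht .
\]
Integrate up to a small fixed time and use $\langle w_t,f\rangle\le\Err(M_1)^{1/2}$. This gives $\Err(M_1)^{1/2}\ge ch$.

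\subsubsection{The lower bounds in terms of $\delta$}

Assume $\delta>0$. Let $\Lambda$ be a translate of $(0,1)^d$. Let $f$ be the corresponding translate of a fixed nonzero, nonnegative function in $C_c^\infty((0,1)^d)$ with $W^{2,\infty}$ norm at most $1$. As $\Lambda$ moves to infinity, $p=\mu(\Lambda)$ takes every value in some interval $(0,p_0]$. The density $\mu$ is comparable to $p$ on $\Lambda$ and on the adjacent unit cubes. All constants below are independent of the position of $\Lambda$.

For accept-reject rules, take $R=M^{\partial\Lambda}$, so that $\ex(R)\le Chp$ by Lemma \ref{lem:crack}. The function $e^{R/\epsilon}f$ vanishes outside $\Lambda$. On the other hand, the drift in \eqref{eq:sde} is bounded, so Girsanov's theorem and the Cauchy-Schwarz inequality give $P_1f\ge c(H_1f)^2$, where $H_t$ is the semigroup without drift. Thus $P_1f\ge c$ on an adjacent cube, and $\Err(R)\ge cp$. The choice $p=\min\{p_0,\delta/(Ch)\}$ gives $\ex(R)\le\delta$ and $\Err(R)\ge c\min\{1,\delta/h\}$.

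For general generators, take $R=M_1+\epsilon\beta B$, where $\beta>0$ and $\mu B=p^{-1}\mu|_\Lambda\otimes\mu|_\Lambda$. Then $\ex(R)\le\epsilon\beta p$. The seminorm
\[
[g]=\cB_{\mu B}(g)^{1/2}=\min_{s\in\R}\|(g-s)\mathbf 1_\Lambda\|_2
\]
is bounded by $\|g\|_2$. The spectral theorem gives $\beta[e^{tR/\epsilon}f]^2\le\cE_R^\epsilon(e^{tR/\epsilon}f)\le p/t$, whereas
\[
[P_tf]\ge[f]-t\|Gf\|_2\ge(c-Ct)\sqrt p .
\]
Fixing first a small $t$ and then a large $\beta$, we get $\Err(R)\ge cp$. The choice $p=\min\{p_0,\delta/(\beta\epsilon)\}$ gives $\ex(R)\le\delta$ and $\Err(R)\ge c\min\{1,\delta/\epsilon\}$.

Since $M_1$ is admissible in both suprema, these bounds together with $\Err(M_1)\ge c\epsilon$ prove \eqref{eq:sharp}. \qed

\subsection{Proof of Corollary \ref{cor:path}}

By approximation in total variation, we may assume that the initial law is at most $C\mu$. Fix $T>0$. Couple the processes generated by $R_\epsilon/\epsilon$ and $(R_\epsilon\wedge M_2)/\epsilon$ until the former first makes an additional jump. This happens before time $T$ with probability at most $CTD_+(R_\epsilon)/\epsilon\to0$. We may therefore assume $R_\epsilon\le M_2$. By \eqref{eq:stab} the semigroups converge strongly, so the finite-dimensional distributions converge.

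It suffices to prove tightness in stationarity, and we use the forward-backward decomposition of Lyons and Zheng \cite{LZ88}. Let $Y_t=X^\epsilon(t/\epsilon)$, and define the martingale
\[
N_t=Y_t-Y_0-\frac1\epsilon\int_0^t\int(y-Y_s)\,R_\epsilon(Y_s,dy)\,ds .
\]
Let $\hat N$ be the same functional of the reversed process $t\mapsto Y_{(T-t)-}$. By reversibility $\hat N$ has the same law as $N$, and
\[
Y_t-Y_0=\tfrac12N_t-\tfrac12\big(\hat N_T-\hat N_{(T-t)-}\big).
\]
Since $\theta\le e^{L|z|}$, the predictable quadratic variation of $N$ is Lipschitz in time, uniformly in $\epsilon$. Hence the laws of $N$ are tight \cite[Theorem VI.4.13]{JS}. For $\eta>0$, the expected number of jumps larger than $\eta$ is at most $T\epsilon^{-1}\E[e^{L|z|}\mathbf 1_{|z|>\eta/h}]$, which tends to zero. Thus $N$ and $\hat N$ are $C$-tight, and by the last display so is $Y$. \qed

\subsection{Proof of Corollary \ref{cor:reject}}

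By Proposition \ref{prop:excess}, $D_+(R_\epsilon)=0$ and $D_-(R_\epsilon)=(\rho_\epsilon-1)(m+o(1))h$. Part (a) therefore follows from Corollary \ref{cor:path}.

For (b), let $g$ be bounded and $\lambda>0$. The functions $u_\epsilon=\lambda(\lambda-R_\epsilon/\epsilon)^{-1}g$ are uniformly bounded and have bounded energies. By Lemma \ref{lem:chain} and a diagonal argument, the resolvents converge strongly along a subsequence. The limit is a symmetric conservative Markov resolvent. It is strongly continuous because, for $g\in C_c^\infty$,
\[
\lambda\|u_\epsilon-g\|_2^2\le\cE^\epsilon_{R_\epsilon}(g)\le(1+Ch)\cE_0(g).
\]
So it is the resolvent of some $\cE\in\fD$. Condition (M1) and Lemma \ref{lem:crack} give $\cE\le\cE_0$, and Step 1 of the proof of Theorem \ref{thm:main} gives the crack. The rules $M^K$ prove the last assertion of (b).

For (c), let $\Lambda$ be a unit cube so far out that $\cA(\partial\Lambda)\le(\rho-1)m$. Since $\cE_{\partial\Lambda}(\mathbf 1_\Lambda)=0$, the cube is invariant for the limit of $M^{\partial\Lambda}$. For the half-space, choose $i$ minimizing $\int|\partial_i\mu|\,dx$, and let $K$ be the hyperplane orthogonal to $e_i$ that bisects $\mu$. On almost every line parallel to $e_i$, the supremum of $\mu$ is at most half of its total variation. Hence
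\[
\cA(K)\le\frac\kappa2\int|\partial_i\mu|\,dx\le\frac md,
\]
and (b) applies with $\rho=1+1/d$. \qed

\end{document}
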